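\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\hypersetup{pdfborder={0 0 0}}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\cale}{{\mathcal E}}
\newcommand{\bk}{{\mathbf k}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]

\title{On the Rastegar--Roitershtein characterization of \\
exponential distributions: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rastegar and Roitershtein \cite{rr}, extending a result of Yanev \cite{yanev}, showed that a certain functional equation characterizes the real multiples of an exponential random variable. They assume that the characteristic function is infinitely differentiable at zero and that the coefficients of the equation satisfy a non-degeneracy condition. We give a simpler proof under the same assumptions. The equation is a weighted sum of the relations $c_{k_1}\cdots c_{k_n}=c_{k_1+\cdots+k_n}$ for the normalized moments $c_m=E(X^m)/m!,$ and in this form it yields $c_m=c_1^m$ directly. We also derive the companion theorem for the Laplace distribution, in which the coefficients are positive.
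\end{abstract}

\section{Introduction}
\label{intro}
This note gives a short, self-contained proof of the main theorem of \cite{rr}. As usual, $Y\sim\cale(\lambda)$ means that $Y$ has the density $\lambda e^{-\lambda y}$ on $(0,\infty),$ and a Laplace distribution is one with a density of the form $\frac{\lambda}{2}e^{-\lambda|y|}$ on $\rr.$ We denote by $W_{n,m}$ the set of vectors $\bk=(k_1,\ldots,k_n)$ of non-negative integers with sum $m,$ and abbreviate $\mu_1^{k_1}\cdots\mu_n^{k_n}$ to $\mu^{\bk}.$

\begin{theorem}[\cite{rr}]
\label{main}
Let $n\geq 2,$ and let $\mu_1,\ldots,\mu_n$ be distinct non-zero real numbers such that
\begin{equation}
\label{cond}
\sum_{\bk\in W_{n,m}}\mu^{\bk}\neq\sum_{j=1}^n\mu_j^m\qquad\text{for all integers } m\geq 2.
\end{equation}
Suppose that the characteristic function $\varphi$ of a real random variable $X$ is infinitely differentiable at zero and solves
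\begin{equation}
\label{eq}
\prod_{j=1}^n\varphi(\mu_jt)=\sum_{j=1}^n\theta_j\varphi(\mu_jt),\qquad t\in\rr,
\end{equation}
with the weights
\begin{equation}
\label{theta}
\theta_j=\prod_{l\neq j}\frac{\mu_j}{\mu_j-\mu_l},\qquad j=1,\ldots,n.
\end{equation}
Then $\varphi(t)=1/(1-iat),$ where $a=E(X).$ In other words, either $P(X=0)=1,$ or $a\neq0$ and $X\cdot\sign(a)\sim\cale(1/|a|).$
\end{theorem}

The rate appears in \cite{rr} as $1/E(X),$ where the absolute value is clearly intended. Yanev \cite{yanev} had proved the theorem for positive $\mu_j$ and a non-negative $X$ that has a density and satisfies Cram\'er's condition. For non-negative $X$ with a density, the case $(\mu_1,\mu_2)=(1,\frac12)$ goes back to Arnold and Villase\~nor \cite{av}.

The proofs in \cite{yanev} and \cite{rr} compare Taylor coefficients inductively, and so does ours, which is given in Section~\ref{proof1}. Yanev passes to the reciprocal of the Laplace transform, splits the resulting sums into three classes, and treats these with the help of three properties of Lagrange polynomials. Rastegar and Roitershtein first prove a lemma by computing the moments of a sum of exponential variables. It shows that a recursion, which is left implicit, determines the derivatives of $\varphi$ at zero. They then identify the solution by comparison with a known one, in three cases according to the sign of the mean. A uniqueness argument of the same type is applied to another equation in \cite[Theorem~2.5]{kv}.

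Both papers use the classical identity \eqref{syl} below, and use it only to check that the leading coefficient of a recursion is not zero. Our simplification is to substitute the identity into the equation itself. The weights $\theta_j$ then disappear, the two sides become sums over the same set, and their difference factors. No auxiliary lemma, change of the unknown function, comparison solution, or distinction of signs is needed.

The other ingredients are known. Identity \eqref{syl} and its proof by partial fractions are due to Sylvester; see \cite{bhat}. The separation of the terms $\mu_j^m$ from the other monomials occurs in the proof of Lemma~2 of \cite{yanev}. The closing estimate \eqref{bound} is the usual one from the method of moments, cf.\ \cite[Theorem~30.1]{bill}. It proves that $\varphi$ is analytic, a fact that is used in \cite{rr} without proof and does not follow from smoothness alone.

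The second theorem of \cite{rr} reduces to the same computation.

\begin{theorem}[\cite{rr}]
\label{lap}
Let $n\geq2,$ and let $\mu_1,\ldots,\mu_n$ be distinct and positive. Suppose that the characteristic function $\varphi$ of a real random variable $X$ is infinitely differentiable at zero and solves \eqref{eq} with the weights
\begin{equation}
\label{theta2}
\theta_j=\prod_{l\neq j}\frac{\mu_j^2}{\mu_j^2-\mu_l^2},\qquad j=1,\ldots,n.
\end{equation}
Then $X$ has a Laplace distribution, unless $P(X=0)=1.$
\end{theorem}

Its proof is omitted in \cite{rr}. Since the odd moments call for an additional argument, we include one in Section~\ref{proof2}. That section is not needed for Theorem~\ref{main}.

Finally, condition \eqref{cond} is automatic when all the $\mu_j$ are positive, but it cannot be dropped in general. It was conjectured in \cite{rr} to be superfluous for $n\geq3,$ and Salazar \cite[Counterexample~6.1]{sal} has disproved this with an example in which $n=3$ and $X$ has a Laplace distribution.

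\section{Proof of Theorem~\ref{main}}
\label{proof1}
Recall that if a characteristic function $\varphi$ is infinitely differentiable at zero, then $X$ has moments of all orders and $\varphi^{(m)}(t)=E\big((iX)^me^{itX}\big)$ for all $m\geq 0$ and $t\in\rr$ \cite[Section~XV.4]{feller}. Thus the coefficient of $(it)^m$ in the Taylor expansion of $\varphi$ at zero is $c_m:=E(X^m)/m!.$ In particular, $c_0=1$ and $c_1=a.$ Equating the coefficients of $(it)^m$ in \eqref{eq}, we get
\begin{equation}
\label{coef}
\sum_{\bk\in W_{n,m}}\mu^{\bk}\,c_{k_1}\cdots c_{k_n}=c_m\sum_{j=1}^n\theta_j\mu_j^m.
\end{equation}
The numbers \eqref{theta} are the coefficients in the partial fraction decomposition $\prod_j(1-\mu_jz)^{-1}=\sum_j\theta_j(1-\mu_jz)^{-1},$ as one sees on multiplying by $1-\mu_jz$ and letting $z\to1/\mu_j.$ Expanding in powers of $z$ gives
\begin{equation}
\label{syl}
\sum_{\bk\in W_{n,m}}\mu^{\bk}=\sum_{j=1}^n\theta_j\mu_j^m,
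\end{equation}
and so \eqref{coef} reads
\begin{equation}
\label{key}
\sum_{\bk\in W_{n,m}}\mu^{\bk}\,\big[c_{k_1}\cdots c_{k_n}-c_m\big]=0.
\end{equation}

Let $m\geq2,$ and suppose that $c_r=a^r$ for all $r<m.$ The bracket in \eqref{key} is zero for the $n$ vectors $\bk$ that have a coordinate equal to $m,$ and it is $a^m-c_m$ for all the others. Hence
\[
\Big(\sum_{\bk\in W_{n,m}}\mu^{\bk}-\sum_{j=1}^n\mu_j^m\Big)\big(a^m-c_m\big)=0.
\]
By \eqref{cond} and induction, $c_m=a^m$ for every $m.$

Since $(2m)!\leq4^m(m!)^2,$ it follows that
\begin{equation}
\label{bound}
|\varphi^{(m)}(t)|\leq\sqrt{E(X^{2m})}=\sqrt{(2m)!}\,|a|^m\leq m!\,(2|a|)^m,\qquad t\in\rr,\ m\geq1.
\end{equation}
By Taylor's formula, $\varphi$ is therefore analytic on $\rr.$ It equals $\sum_{m\geq0}(iat)^m=1/(1-iat)$ near zero, and hence it equals $1/(1-iat)$ on the whole line. This is the characteristic function of $aY$ with $Y\sim\cale(1).$ \qed

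\section{Proof of Theorem~\ref{lap}}
\label{proof2}
Define $c_m$ as before. Equation \eqref{coef} holds again, now with the weights \eqref{theta2}. We first check that
\begin{equation}
\label{odd}
\sum_{j=1}^n\theta_j\mu_j^m\neq\sum_{j=1}^n\mu_j^m\qquad\text{for all odd } m\geq1.
\end{equation}
Let $Z_j=\mu_j^2Y_j,$ where $Y_1,\ldots,Y_n\sim\cale(1)$ are independent. By partial fractions, $\prod_j(1-i\mu_j^2t)^{-1}=\sum_j\theta_j(1-i\mu_j^2t)^{-1}.$ A finite signed measure is determined by its Fourier transform, so the law of $Z_1+\cdots+Z_n$ is the linear combination of the laws of the $Z_j$ with the weights $\theta_j.$ Consequently, with $s=m/2,$
\[
E\Big[\Big(\sum_{j=1}^nZ_j\Big)^{s}-\sum_{j=1}^nZ_j^{s}\Big]
=E(Y_1^s)\Big(\sum_{j=1}^n\theta_j\mu_j^m-\sum_{j=1}^n\mu_j^m\Big).
\]
As $n\geq2,$ the expression in square brackets is almost surely negative if $0<s<1,$ and almost surely positive if $s>1.$ This proves \eqref{odd}.

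Now let $m$ be odd, and suppose that $c_r=0$ for all odd $r<m.$ Every $\bk\in W_{n,m}$ has an odd coordinate, so its term in \eqref{coef} vanishes unless that coordinate is $m.$ Thus $c_m\sum_j\mu_j^m=c_m\sum_j\theta_j\mu_j^m,$ and $c_m=0$ by \eqref{odd}. By induction, all the odd moments of $X$ vanish.

It follows that \eqref{coef} of order $2m$ is exactly the equation of order $m$ in Section~\ref{proof1}, with $\mu_j^2$ in place of $\mu_j$ and $c_{2r}$ in place of $c_r.$ The numbers $\mu_j^2$ are distinct and positive, so they satisfy \eqref{cond}, and the induction in Section~\ref{proof1} gives $c_{2m}=c_2^m$ for every $m.$ Then \eqref{bound} holds with $\sqrt{c_2}$ in place of $|a|,$ and as before we conclude that $\varphi(t)=1/(1+c_2t^2)$ for all $t\in\rr.$ If $c_2=0,$ then $P(X=0)=1.$ Otherwise $X$ has the Laplace distribution with $\lambda=1/\sqrt{c_2}.$ \qed

\end{document}
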